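\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pp}{p^{\mathrm{Perm}}}
\newcommand{\SSW}{\mathit{SS}}

\begin{document}
\begin{frontmatter}

\title{Finite-sample validity of the studentized permutation test for three-arm trials: a necessary and sufficient condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Three-arm trials in the `gold standard' design compare an experimental treatment with both an active reference and placebo. The studentized permutation test of M\"utze, Konietschke, Munk and Friede for such trials is asymptotically exact. Its finite-sample guarantee, however, needs exchangeable data, which an effective reference rules out. In this article we determine how far this guarantee can be extended. We add to the permutation $p$-value a correction that depends only on the leverage of the most extreme observation. The resulting test holds its level at every sample size on any model that is stable under small contaminations, and it keeps the asymptotic level and power of the original test under Lindeberg's condition. Stable models need not have any moments. They include shifts of an arbitrary error distribution, arbitrary symmetric distributions, negative binomial counts with a common variance-to-mean ratio, and the hypothesis that no patient retains the required share of the reference effect. Conversely, no test of any kind has both properties if the model is unstable or if one group vanishes asymptotically. For the shift model the order of the correction is optimal at every significance level.
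\end{abstract}

\end{frontmatter}

\section{Introduction}

A trial in the `gold standard' design allocates patients to an experimental treatment (E), an active reference (R) and placebo (P). Let $\mu_E,\mu_R,\mu_P$ be the expected outcomes, with small values favourable. The experimental treatment is assessed through
\[
H_0:\mu_P-\mu_E\le\Delta(\mu_P-\mu_R)\quad\text{vs.}\quad H_1:\mu_P-\mu_E>\Delta(\mu_P-\mu_R),
\]
where $0<\Delta<1$ corresponds to non-inferiority and $\Delta\ge1$ to superiority. Pigeot \textit{et al.} \cite{pigeot} treated normal endpoints, and Kieser and Friede \cite{kieser} binary ones. To avoid parametric assumptions, M\"utze \textit{et al.} \cite{muetze} compared a Wald-type statistic with its permutation distribution. Their main theorem says that the rejection probability on the boundary of $H_0$ tends to the nominal level $\alpha$. It assumes fixed distributions with finite fourth moments and group proportions with positive limits. At a given sample size the level is guaranteed only for exchangeable data, and hence in no trial in which the reference is better than placebo.

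The asymptotic theory of studentized permutation tests was developed by Janssen \cite{janssen97,janssen05}. Chung and Romano \cite{chung} and Pauly \textit{et al.} \cite{pauly} covered several groups with finite variances, Wu and Ding \cite{wu} considered finite populations, and Fogarty \cite{fogarty} obtained higher-order accuracy by prepivoting. The finite-sample guarantees in this line of work need exchangeability or a sharp null hypothesis. Exact tests in linear models with nuisance parameters have been given by Lei and Bickel \cite{lei}, Wen \textit{et al.} \cite{wen}, and D'Haultf{\oe}uille and Tuvaandorj \cite{dhault}, under exchangeability or independence assumptions on the errors. For two groups, Caughey \textit{et al.} \cite{caughey} and Bugni \textit{et al.} \cite{bugni} proved finite-sample validity when the two outcomes satisfy a restriction unit by unit. They need a monotonicity condition on the statistic, which studentization can destroy. Sudijono \textit{et al.} \cite{sudijono} found three special settings in which randomization tests are valid for the hypothesis of no average effect.

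Some restriction of $H_0$ is unavoidable, since by the argument of Bahadur and Savage \cite{bahadur} a test that is valid on all of $H_0$ has no power. Procedures for a mean that are both valid in finite samples and asymptotically efficient were constructed by Romano and Wolf \cite{romanowolf} for a known bounded support, and by Derumigny \textit{et al.} \cite{derumigny} under a known bound on the kurtosis; see also Zhu and Duchi \cite{zhu}. These results give sufficient conditions for particular models.

Our aim is a complete answer for three-arm trials. We characterize the models and designs for which the asymptotic theorem of \cite{muetze} can be strengthened to a finite-sample one without asymptotic loss. Whenever some test achieves this, the studentized permutation test achieves it after a vanishing correction.

Section 2 gives an example in which a correction is needed. Section 3 contains the model, the corrected test and the two main theorems. These are applied to continuous data and count data in Section 4 and discussed in Section 5. The proofs are collected in the appendices.

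\section{A clinical trial example}

The test of \cite{muetze} was motivated by lesion counts in multiple sclerosis. In the trial of Kappos \textit{et al.} \cite{kappos}, the mean count was $5.5$ under placebo and $0.6$ under the lower dose of ocrelizumab, with standard deviations $12.5$ and $1.5$. The groups were thus far from exchangeable, and the counts were strongly skewed.

A stylized trial shows what these two features can do. Take three groups of size $n/3$, $\Delta=1/2$ and $\alpha=0.025$. A patient has $0$, $1$ or $2$ lesions under R, E or P respectively, and one further lesion with probability $4.5/n$ whatever the treatment. This is a shift model with equal variances on the boundary of $H_0$.

Suppose that no further lesion occurs in group E and that $l\ge4$ occur in the other two groups. Then the Wald-type statistic tends to $-\sqrt l\le-2$ as $n\to\infty$. By Lemma~\ref{lem:be} below, its permutation critical value tends to $-1.96$. The type I error rate is therefore asymptotically at least
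\[
e^{-1.5}\,(1-13e^{-3})\approx0.079,
\]
three times the nominal level. The difficulty is visible in the data, because single patients contribute a large share of the variation within the groups. Our correction measures this share.

\section{Statistical model and the corrected studentized permutation test}

Let $X_{k,i}$, $i=1,\dots,n_k$, $k=E,R,P$, be independent with $X_{k,i}\sim F_k$, where $n_k\ge2$ and $n=n_E+n_R+n_P$. We write $F=(F_E,F_R,F_P)$ and $c=(c_E,c_R,c_P)=(1,-\Delta,\Delta-1)$, and we assume $\Delta\ne1$ until the end of this section. When the means $\mu_k$ and variances $\sigma_k^2$ exist, put
\[
\theta(F)=\sum_kc_k\mu_k,\qquad s(F)^2=\sum_k\frac{c_k^2\sigma_k^2}{n_k},\qquad\sigma(F)=\max_k\sigma_k .
\]
The hypothesis $H_0$ is $\theta(F)\ge0$. With the group means $\bar X_k$ and the unbiased sample variances $\hat\sigma_k^2$, the Wald-type statistic is
\[
T=T(\mathbf X)=\frac{\hat\theta}{\hat s},\qquad\hat\theta=\sum_kc_k\bar X_k,\qquad\hat s^2=\sum_k\frac{c_k^2\hat\sigma_k^2}{n_k},
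\]
with $T=0$ if $\hat s=0$. Let $\pp$ be the fraction of the $n!$ permutations $\tau$ of the pooled data $\mathbf X$ for which $T(\tau\mathbf X)\le T(\mathbf X)$. The test of \cite{muetze} rejects exactly when $\pp\le\alpha$.

Let $\hat r$ be the largest of the three sample ranges. We define the \emph{leverage}
\[
\hat\lambda=\frac{\hat r}{\sqrt{\SSW}},\qquad\SSW=\sum_{k,i}(X_{k,i}-\bar X_k)^2 .
\]
It is always at least $n^{-1/2}$. A \emph{corrected test} rejects when $\pp+g(\hat\lambda)\le\alpha$, for a function $g\ge0$. If $\SSW=0$, we set $\hat\lambda=\infty$ and a corrected test does not reject.

A \emph{model} $\M$ is an arbitrary set of triples $F$ on which the level is to be guaranteed. No moments are required. The size of the correction depends on how far a small contamination can move a member of $\M$ into $H_1$. Put $\|F-G\|=\max_k\sup_A|F_k(A)-G_k(A)|$, let $r(G)$ be the largest diameter of the supports of $G_E,G_R,G_P$, and write $x^-=\max(-x,0)$. We define
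\begin{equation}\label{eq:omega}
\omega(u)=\sup\ \min\Big\{1,\ \frac{\theta(G)^-}{\sigma(G)\sqrt\delta}\Big\},
\end{equation}
where the supremum is over all $\delta>0$, $F\in\M$ and triples $G$ with $0<r(G)<\infty$ such that
\begin{equation}\label{eq:adm}
\|F-G\|\le\delta\qquad\text{and}\qquad r(G)\sqrt\delta\le u\,\sigma(G).
\end{equation}
An empty supremum is zero. As $\sigma(G)\le r(G)/2$, condition \eqref{eq:adm} implies $\delta\le u^2/4$. We call $\M$ \emph{stable} if $\omega(u)\to0$ as $u\to0$.

To read this definition, take $\delta=1/n$. Suppose that changing the outcome of about one patient leaves distributions under which no single patient matters. Stability asks that these distributions lie in $H_0$ up to a negligible fraction of a standard error. The function $\omega$ is a modulus of continuity in the spirit of Donoho and Liu \cite{donoho}, and it does not depend on the design.

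\begin{theorem}\label{thm:level}
For every $w>0$ there is a constant $C_0=C_0(\Delta,w)$ with the following property. Let $\M$ be any model, and let $h$ be a concave non-decreasing function on $[0,\infty)$ with $h(u)\ge\max\{u,\omega(u)\}$. Then, for all sample sizes with $\min_kn_k\ge wn$ and all $\alpha\in(0,1)$,
\[
\sup_{F\in\M}\Prob_F\big(\pp+C_0\,h(\hat\lambda)\le\alpha\big)\le\alpha .
\]
\end{theorem}

For the uncorrected test, this gives $\Prob_F(\pp\le\alpha,\ \hat\lambda\le u)\le\alpha+C_0h(u)$ for all $F\in\M$ and $u>0$.

We turn to the asymptotic behaviour. Fix $\alpha\in(0,1)$, put $z_\alpha=\Phi^{-1}(\alpha)$, and let group sizes be given for every $n\ge6$. Consider triples $F^{(n)}$, with $n$ running through an infinite set of integers, such that $s=s(F^{(n)})\in(0,\infty)$. They form a \emph{Lindeberg sequence} if
\[
\sum_k\frac{c_k^2}{n_ks^2}\,\E\big[(X_{k,1}-\mu_k)^2\,\mathbf 1\{|X_{k,1}-\mu_k|>\varepsilon n_ks\}\big]\to0\qquad\text{for all }\varepsilon>0 .
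\]
We call tests $\varphi_n$ \emph{lossless} if
\begin{equation}\label{eq:lossless}
\E_{F^{(n)}}[\varphi_n]\to\Phi(z_\alpha-d)
\end{equation}
for every Lindeberg sequence, inside or outside $\M$, with $\theta(F^{(n)})/s(F^{(n)})\to d\in[-\infty,\infty]$. This is the limiting power function of the Wald-type test. The theorem of \cite{muetze} is \eqref{eq:lossless} for the uncorrected test, with $d=0$ and fixed distributions having fourth moments.

\begin{theorem}\label{thm:iff}
Let $\M$ be a model that contains all triples with $F_E=F_R=F_P$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] The model $\M$ is stable, and $\inf_n\min_kn_k/n>0$.
\item[(b)] For some function $g$ with $g(u)\to0$ as $u\to0$, the corrected tests $\mathbf 1\{\pp+g(\hat\lambda)\le\alpha\}$ have level $\alpha$ on $\M$ for every $n$ and are lossless.
\item[(c)] Some lossless sequence of tests $\varphi_n$, possibly randomized, satisfies\\ $\limsup_n\sup_{F\in\M}\E_F[\varphi_n]\le\alpha$.
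\end{enumerate}
Under (a), the same $g$ serves for all $\alpha$. Moreover, the corrected and the uncorrected test are then asymptotically exact for every fixed $F$ with $\theta(F)=0$ whose components are non-degenerate and in the domain of attraction of the normal law, even if their variances are infinite.
\end{theorem}

The main point is Theorem~\ref{thm:level}. It does not follow from a uniform central limit theorem, since $T$ need not be close to normal under the members of a stable model, as Section 2 shows. The proof conditions on the most extreme observation. The conditional level may exceed $\alpha$, and a correlation inequality shows that the correction compensates for this on average.

For $\Delta=1$ the placebo mean drops out of $H_0$. Both theorems then hold, with the same proofs, for the test computed from the two active groups. If the placebo data are permuted as well, Theorem~\ref{thm:level} remains true after the term $C\ell$ of \eqref{eq:perm} is added to the correction.

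\section{The significance level in specific models}

One construction covers many models. For an integer $J\ge1$, let $\M_J$ consist of the triples $F$ for which there are integers $1\le J_k\le J$ and random variables $Y_{k,j}\sim F_k$, with arbitrary dependence, such that
\begin{equation}\label{eq:coupling}
\sum_k\frac{c_k}{J_k}\sum_{j=1}^{J_k}Y_{k,j}\ge0\qquad\text{almost surely.}
\end{equation}
This implies $H_0$ when the means exist. For $J=1$, the $Y_{k,1}$ can be read as the three potential outcomes of one patient. Then \eqref{eq:coupling} says that the inequality in $H_0$ holds patient by patient, while the effect of the reference may vary arbitrarily between patients. This is the three-arm analogue of the hypotheses in \cite{caughey,bugni}. Even with equality in \eqref{eq:coupling}, the observed outcome does not determine the two missing ones.

\begin{proposition}\label{prop:MJ}
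The model $\M_J$ satisfies $\omega(u)\le3\|c\|_1Ju$, where $\|c\|_1=\sum_k|c_k|$. Hence the test that rejects when $\pp+3C_0\|c\|_1J\hat\lambda\le\alpha$ has level $\alpha$ on $\M_J$ whenever $\min_kn_k\ge wn$.
\end{proposition}

Under the assumptions of \cite{muetze}, the fourth moments give $\hat r=o_\Prob(n^{1/4})$, so that $n^{1/4}\hat\lambda\to0$ in probability. Their conclusion therefore also holds for a test that is valid in finite samples on $\M_J$ with $J=\lceil n^{1/4}\rceil$.

\subsection{Continuous data}

\emph{Shift model.} Let $X_{k,i}=\mu_k+e_{k,i}$, with a common but arbitrary error distribution and $\sum_kc_k\mu_k\ge0$. Using the same error in all three $Y_{k,1}$ shows that this model lies in $\M_1$. Already here, a correction of smaller order than $\hat\lambda$ fails.

\begin{proposition}\label{prop:sharp}
Let $\alpha,\Delta\in(0,1)$ and $n_E=n_R=n_P$, and let $g(u)=o(u)$ as $u\to0$. There is a sequence of triples in the shift model, with uniformly bounded errors, $\theta=0$ and $\mu_P-\mu_R=1$, along which
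\[
\liminf_{n\to\infty}\Prob\big(\pp+g(\hat\lambda)\le\alpha\big)>\alpha .
\]
\end{proposition}

\emph{Symmetric distributions.} Let each $F_k$ be symmetric about $\mu_k$, with $\sum_kc_k\mu_k\ge0$. Shapes and scales may differ between the groups. The choice $Y_{k,2}=2\mu_k-Y_{k,1}$ shows that $F\in\M_2$.

\emph{Skewed distributions with unequal scales.} Here the answer depends on what else is assumed.

\begin{proposition}\label{prop:scale}
(i) Fix $b_E,b_R,b_P>0$. Consider the model $X_{k,i}=\mu_k+b_ke_{k,i}$ with $\theta\ge0$ and a common but arbitrary error distribution of mean zero. It is stable if and only if $b_E=\Delta b_R+(1-\Delta)b_P$.

(ii) For every $K\ge1$, the triples with $\theta\ge0$ and $\E(X_{k,1}-\mu_k)^4\le K\sigma_k^4<\infty$ for all $k$ form a stable model.
\end{proposition}

Part (ii) shows that the kurtosis bound used in \cite{derumigny} is one particular way of obtaining stability.

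\subsection{Count data}

Let $\Delta=I/J$ with integers $0<I<J$, and take $(J_E,J_R,J_P)=(J,I,J-I)$. Condition \eqref{eq:coupling} then says that the total of $J$ experimental outcomes is at least the total of $I$ reference and $J-I$ placebo outcomes.

\emph{Poisson and negative binomial counts.} Let $\sigma_k^2=\kappa\mu_k$ with an unknown $\kappa\ge1$. For fixed $\kappa$ this family is closed under convolution and stochastically increasing in the mean. Form each of the two totals from independent summands. Under $H_0$ the first total has the larger mean, so the totals can be coupled in the required order. Drawing the summands conditionally on their totals gives $F\in\M_J$. No bound on $\kappa$ and no lower bound on the rates is needed.

\emph{Responder mixtures.} Let $F_E=\Delta F_R+(1-\Delta)F_P$ with arbitrary $F_R$ and $F_P$. Take the $J$ experimental outcomes to be a uniformly random rearrangement of the other $J$ outcomes. Again $F\in\M_J$.

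The modulus of a finite union of models is the maximum of their moduli. All count scenarios simulated in \cite{muetze}, where $\Delta=0.8$, lie in $\M_5$, and the continuous ones are covered by Section 4.1. A single corrected test is therefore valid on all of these models at once.

\section{Discussion}

We have shown that a vanishing correction turns the asymptotic guarantee for the studentized permutation test into a finite-sample guarantee on every stable model. By Theorem~\ref{thm:iff}, no other lossless test can cover more. Contamination of the kind used by Bahadur and Savage is thus the only obstruction. The requirement in \cite{muetze} that no group vanishes turns out to be necessary as well.

There are three limitations. First, the constant $C_0$ can be traced through the proofs, but we have not evaluated it. The value obtained in this way would make the test far too conservative for trials with a few dozen patients. We report no simulations and make no claim about power in small samples. Second, the correction need not vanish outside the domain of attraction of the normal law, and the corrected test may have little power there. Third, the necessity part of Theorem~\ref{thm:iff} concerns tests that are lossless along all Lindeberg sequences. Efficiency at each fixed distribution is a weaker demand, which can be met in further models, such as that of a known bounded support \cite{romanowolf}. Sharp constants and the adjustment for covariates are natural subjects for future work.

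\appendix

\section{Normal approximation of the permutation statistic}

Unless stated otherwise, we assume $\min_kn_k\ge wn$. The letters $C,C_1,C_2,\dots$ denote positive constants that depend only on $\Delta$ and $w$, and $C$ may change from line to line.

We use two classical bounds on the Kolmogorov distance between a standardized sum $L$ and $\Phi$. For a sum of independent centred variables $\eta_i$, the Berry--Esseen theorem gives the bound $C\sum_i\E|\eta_i|^3/\operatorname{sd}(L)^3$. For $L=\sum_ia_{i\tau(i)}$ with a uniform permutation $\tau$, Bolthausen \cite{bolthausen} gives $C\sum_{i,j}|\hat a_{ij}|^3/(n\operatorname{sd}(L)^3)$. Here $\hat a$ is the doubly centred matrix, and $\operatorname{Var}L=\sum_{i,j}\hat a_{ij}^2/(n-1)$. In both cases,
\begin{equation}\label{eq:be}
\text{if all summands are bounded by $b'$, the distance is at most }Cb'/\operatorname{sd}(L).
\end{equation}

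Bounds of the following type are known for Student's statistic \cite{bentkus,bloznelis}; see \cite{shi} for related results on several arms. We prove the version that we need.

\begin{lemma}\label{lem:be}
Let $\xi=(\xi_{k,i})$ have centred entries with $|\xi_{k,i}|\le b$. Suppose that they are either (a) independent, and identically distributed within each group, or (b) a uniformly random permutation of $n$ fixed numbers. Put $\sigma_k^2=\E\xi_{k,1}^2$, $s^2=\sum_kc_k^2\sigma_k^2/n_k$ and $v^2=\sum_kn_k\sigma_k^2$. Assume $v>0$ and let $\beta=b/v$. Let $\xi'$ be a random vector with entries bounded by $b$ that differs from $\xi$ in at most one entry. Then
\[
\sup_t|\Prob(T(\xi')\le t)-\Phi(t)|\le C\beta\qquad\text{and}\qquad\Prob(\hat s(\xi')<s/2)\le C\beta .
\]
\end{lemma}

\begin{proof}
We may assume that $\beta$ is smaller than a suitable constant. Note that $\beta\ge n^{-1/2}$ and $v/(Cn)\le s\le Cv/n$. In case (b) the $\sigma_k$ are equal, so the latter holds even if $c_P=0$. Define the centred sums
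\[
Z=\frac1s\sum_{k,i}\frac{c_k}{n_k}\xi_{k,i},\qquad V=\frac1{s^2}\sum_{k,i}\frac{c_k^2}{n_k^2}(\xi_{k,i}^2-\sigma_k^2).
\]
Their summands are bounded by $C\beta$ and $C\beta^2$ respectively, and $|\hat\theta(\xi')/s-Z|\le C\beta$. The variance of $Z$ is $1$ in case (a). It is $n/(n-1)$ in case (b), because $\sum_kc_k=0$. In both cases $\operatorname{Var}\sum_if(\xi_{k,i})\le n_k\E f(\xi_{k,1})^2$ for every $f$ and $k$. This yields $\E V^2\le C\beta^2$ and $\E\bar\xi_k^2\le b^2/n_k$.

From
\[
\Big|\hat\sigma_k^2(\xi')-\frac1{n_k}\sum_i\xi_{k,i}^2\Big|\le\frac{Cb^2}{n}+4\bar\xi_k^2
\]
we get $\hat s(\xi')^2/s^2=1+V+Q$ with $\E|Q|\le C\beta^2$. Markov's inequality now gives the second assertion. Since $|\sqrt{1+y}-1-y/2|\le\frac12\min(y^2,|y|)$ for $y\ge-1$, we also have
\[
\hat s(\xi')/s=1+V/2+Q',\qquad|Q'|\le2V^2+2|Q| ,
\]
and so $\Prob(|Q'|>\beta)\le C\beta$. Put $Z_t=Z-tV/2$. Outside an event of probability at most $C\beta$,
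\[
Z_t\le t-C(1+|t|)\beta\ \Longrightarrow\ T(\xi')\le t\ \Longrightarrow\ Z_t\le t+C(1+|t|)\beta .
\]

Let $|t|\le\beta^{-1/3}$. The summands of $Z_t$ are bounded by $C\beta$, and $|\operatorname{sd}(Z_t)-1|\le C(1+|t|)\beta\le1/2$. By \eqref{eq:be}, each of the two outer events has probability within $C\beta$ of $\Phi(t')$ for some $t'$ with $|t'-t|\le C(1+|t|)^2\beta\le1$. The decay of the normal density gives $|\Phi(t')-\Phi(t)|\le C\beta$. For $|t|>\beta^{-1/3}$ the assertion follows from monotonicity and $\Phi(-\beta^{-1/3})\le C\beta$.
\end{proof}

The statistic $T$ is invariant under a common shift. We apply case (b) to the data centred at their pooled mean $\bar X$. Whenever $\SSW>0$, we obtain the deterministic bound
\begin{equation}\label{eq:perm}
|\pp-\Phi(T)|\le C\ell\le C_1\hat\lambda,\qquad\ell=\frac{\max_{k,i}|X_{k,i}-\bar X|}{\{\sum_{k,i}(X_{k,i}-\bar X)^2\}^{1/2}} .
\end{equation}
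For the second inequality, note that the numerator of $\ell$ is at most $\hat r+\max_k|\bar X_k-\bar X|$, and that its squared denominator is $\SSW+\sum_kn_k(\bar X_k-\bar X)^2$. Hence $\ell\le\hat\lambda+(wn)^{-1/2}\le C\hat\lambda$.

\section{Proof of Theorem~\ref{thm:level}}

Fix $F\in\M$ and $\alpha$. We shall find $B=B(\Delta,w)$ such that the event
\[
A=\{\Phi(T)+Bh(\hat\lambda)\le\alpha\}
\]
has probability at most $\alpha$. By \eqref{eq:perm}, the theorem then holds with $C_0=B+C_1$. On $A$ we have $n^{-1/2}\le\hat\lambda\le\alpha/B$, so we may assume $\alpha/B\ge n^{-1/2}$. Concavity and $h(0)\ge0$ give $h(xu)\le xh(u)$ for $x\ge1$.

The proof has four steps. Separating the extreme observations from an approximately normal remainder is also the starting point of M\"uller's robust $t$-test \cite{mueller}.

\medskip\noindent\textbf{1. Conditioning on the most extreme observation.}
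Let $a_k$ be a median of $F_k$ and put $D_{k,i}=|X_{k,i}-a_k|$. Let $D$ follow the mixture of the laws of the $D_{k,1}$ with weights $n_k/n$. To break ties, take independent uniform variables $U_{k,i}$ on $(0,1)$ and set
\[
N_{k,i}=\Lambda(D_{k,i},U_{k,i}),\qquad\Lambda(y,u)=n\{\Prob(D>y)+u\,\Prob(D=y)\}.
\]
By the distributional transform \cite{rueschendorf}, $\Lambda(D,U)$ is uniform on $(0,n)$ for an independent uniform $U$, and $D=q(\Lambda(D,U))$ almost surely for a non-increasing function $q\ge0$. Consequently $D_{k,i}=q(N_{k,i})$ almost surely, and the functions $\varepsilon_k(x)=\Prob(N_{k,1}\le x)$ satisfy
\[
\sum_kn_k\varepsilon_k(x)=x,\qquad0\le x\le n .
\]
In particular they are continuous, so $N=\min_{k,i}N_{k,i}$ is almost surely attained at a unique index. The observation with this index has the largest deviation, $D^*=q(N)$. As $\Prob(N>x)=\prod_k(1-\varepsilon_k(x))^{n_k}\le e^{-x}$, we have
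\begin{equation}\label{eq:EN}
\E N\le1 .
\end{equation}

Let $\F$ be generated by this index and its pair $(X_{k,i},U_{k,i})$. Given $\F$, the other observations are independent. Those in group $k$ follow the law $G_k$ of $X_{k,1}$ given $N_{k,1}>x$, evaluated at $x=N$. This law is supported in $[a_k-D^*,a_k+D^*]$, and
\begin{equation}\label{eq:tv}
\|F-G\|\le\max_k\varepsilon_k(N)\le N/(wn).
\end{equation}

We now define a population counterpart of the leverage. Put $\rho(y)=\sum_kn_k\E\min(1,D_{k,1}^2/y^2)$ for $y>0$, put $\rho(0)=n$, and let
\[
\lambda=(1+\rho(D^*))^{-1/2}\in[(1+n)^{-1/2},1].
\]
Both $\rho$ and $q$ are non-increasing. Hence \emph{$\lambda$ is a non-increasing function of $N$}.

In Steps 2 and 3 we work on the event $\Omega_0=\{D^*>0,\ N\le wn/4\}\in\F$. There $\varepsilon_k(N)\le1/4$, so $G_k$ gives mass at least $1/4$ to each of $(-\infty,a_k]$ and $[a_k,\infty)$. Let $m_k^2=\int(y-a_k)^2\,dG_k(y)$. Splitting the expectations in $\rho(q(x))$ according to whether $N_{k,1}\le x$, and then setting $x=N$, gives
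\begin{equation}\label{eq:rho}
\lambda^{-2}=1+N+(D^*)^{-2}\sum_kn_k(1-\varepsilon_k(N))\,m_k^2 .
\end{equation}

\medskip\noindent\textbf{2. The conditional distribution of $T$.}
We show that on $\Omega_0$, for all $t$,
\begin{equation}\label{eq:step2}
\Prob(T\le t\mid\F)\le\Phi(t)+C_2(1+N)h(\lambda).
\end{equation}
If $(1+N)\lambda^2>1/2$, this is trivial for $C_2\ge2$, since $h(\lambda)\ge\lambda\ge\lambda^2$. Assume therefore that $(1+N)\lambda^2\le1/2$.

Let $\nu_k$ and $\sigma_k^2$ be the mean and variance of $G_k$. Put $v^2=\sum_kn_k\sigma_k^2$ and $s=s(G)$. The law $G_k$ has mass at least $1/4$ at distance at least $|\nu_k-a_k|$ from $\nu_k$. Thus $(\nu_k-a_k)^2\le4\sigma_k^2$, and $m_k^2\le5\sigma_k^2$. Now \eqref{eq:rho} gives $\lambda^{-2}/2\le5v^2/(D^*)^2$, that is,
\[
v>0\qquad\text{and}\qquad D^*/v\le\sqrt{10}\,\lambda .
\]

We apply Lemma~\ref{lem:be}(a) conditionally on $\F$, with $\xi'_{k,i}=X_{k,i}-\nu_k$ and $b=2D^*$. The vector $\xi$ is obtained by replacing the extreme observation with an independent draw from the $G_k$ of its group. On $\{\hat s\ge s/2\}$ we have $T=T(\xi')+\theta(G)/\hat s\ge T(\xi')-2\theta(G)^-/s$. The normal density is below $1/2$, so
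\begin{equation}\label{eq:bias}
\Prob(T\le t\mid\F)\le\Phi(t)+C\lambda+\min\{1,\theta(G)^-/s\}.
\end{equation}

Take $\delta=(1+N)/(wn)$. Since $r(G)\le2D^*$ and $v\le\sqrt n\,\sigma(G)$,
\[
\frac{r(G)\sqrt\delta}{\sigma(G)}\le\frac{2D^*\sqrt{n\delta}}{v}\le C\sqrt{1+N}\,\lambda .
\]
Together with \eqref{eq:tv}, this shows that \eqref{eq:adm} holds with $u=C\sqrt{1+N}\,\lambda$. Moreover $\sigma(G)\sqrt\delta/s\le C\sqrt{n\delta}\le C\sqrt{1+N}$. By the definition \eqref{eq:omega},
\[
\min\{1,\theta(G)^-/s\}\le C\sqrt{1+N}\;\omega\big(C\sqrt{1+N}\,\lambda\big)\le C(1+N)h(\lambda).
\]
Inserting this in \eqref{eq:bias} proves \eqref{eq:step2}.

\medskip\noindent\textbf{3. The leverage is rarely underestimated.}
We show that on $\Omega_0$,
\begin{equation}\label{eq:step3}
\Prob(\hat\lambda\le u\mid\F)\le C_3u\qquad\text{for }0<u\le\lambda/2 .
\end{equation}
We may assume $u\ge n^{-1/2}$. Except with conditional probability at most $(3/4)^{wn-1}\le Cu$, the group of the extreme observation contains another observation at its median $a_k$ or on the opposite side of it. In that case $\hat r\ge D^*$. Since $\SSW\le\sum_{k,i}D_{k,i}^2$, the inequalities $\hat\lambda\le u$ and $\hat r\ge D^*$ force
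\[
W=\sum_{k,i}(D_{k,i}/D^*)^2\ge u^{-2}.
\]
Given $\F$, the variable $W$ is a sum of independent variables with values in $[0,1]$, so its variance is at most its mean. By \eqref{eq:rho}, this mean is at most $\frac43\lambda^{-2}\le\frac13u^{-2}$. Chebyshev's inequality gives $\Prob(W\ge u^{-2}\mid\F)\le\frac34u^2$, and \eqref{eq:step3} follows.

\medskip\noindent\textbf{4. Averaging.}
Put $\gamma=\min\{\alpha,Bh(\lambda)/2\}$ and $C_4=\max\{2C_2+C_3,\,12/w\}$. Note that $C_4$ does not depend on $B$. We claim that almost surely
\begin{equation}\label{eq:cond}
\Prob(A\mid\F)\le\alpha-\gamma+C_4(1+N)\gamma/B .
\end{equation}

Consider first $\Omega_0$. On $A\cap\{\hat\lambda\le\lambda/2\}$ we have $\hat\lambda\le\min\{\lambda/2,\alpha/B\}\le\gamma/B$. By \eqref{eq:step3}, this event has conditional probability at most $C_3\gamma/B$. On $A\cap\{\hat\lambda>\lambda/2\}$ we have $\Phi(T)\le\alpha-Bh(\lambda)/2$, which is impossible if $\gamma=\alpha$. If $\gamma<\alpha$, then $h(\lambda)=2\gamma/B$, and \eqref{eq:step2} bounds the conditional probability by $\alpha-\gamma+2C_2(1+N)\gamma/B$. This proves \eqref{eq:cond} on $\Omega_0$.

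If $D^*=0$, then $\SSW=0$ and $A$ does not occur. If $N>wn/4$, we use $\gamma/B\ge\min\{n^{-1/2},\lambda/2\}\ge1/(3\sqrt n)$ to see that the right-hand side of \eqref{eq:cond} is at least $1$. So \eqref{eq:cond} holds in all cases.

Finally, $\gamma$ is a non-increasing function of $N$ by Step 1. Chebyshev's association inequality and \eqref{eq:EN} give
\[
\E[(1+N)\gamma]\le\E[1+N]\,\E\gamma\le2\,\E\gamma .
\]
Taking expectations in \eqref{eq:cond}, we get $\Prob(A)\le\alpha-(1-2C_4/B)\,\E\gamma$. The choice $B=2C_4$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:iff}}

\noindent\textbf{1. (a) implies (b).}
Put $h(u)=u+\inf_{x>0}\{\omega(x)+u/x\}$. This function is concave and non-decreasing. It dominates $\omega$, because $\omega$ is non-decreasing and bounded by $1$. Stability gives $h(u)\to0$ as $u\to0$. By Theorem~\ref{thm:level}, the correction $g=C_0h$ yields level $\alpha$ for every $n$ and every $\alpha$.

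Along a Lindeberg sequence, put $\eta_{k,i}=c_k(X_{k,i}-\mu_k)/(n_ks)$. Lindeberg's condition implies
\begin{equation}\label{eq:raikov}
\sum_{k,i}\eta_{k,i}\xrightarrow{d}N(0,1),\qquad\sum_{k,i}\eta_{k,i}^2\xrightarrow{\Prob}1,\qquad\max_{k,i}|\eta_{k,i}|\xrightarrow{\Prob}0 .
\end{equation}
Each group sum $\sum_i\eta_{k,i}$ is bounded in probability. Therefore
\[
\frac{\hat s^2}{s^2}=\sum_k\frac{n_k}{n_k-1}\Big\{\sum_i\eta_{k,i}^2-\frac1{n_k}\Big(\sum_i\eta_{k,i}\Big)^2\Big\}\xrightarrow{\Prob}1,\qquad\hat\lambda\le C\,\frac s{\hat s}\max_{k,i}|\eta_{k,i}|\xrightarrow{\Prob}0 .
\]
By \eqref{eq:perm}, both $\pp$ and $\pp+g(\hat\lambda)$ equal $\Phi(T)+o_\Prob(1)$. Since $T=(\sum_{k,i}\eta_{k,i}+\theta/s)\,s/\hat s$, we obtain \eqref{eq:lossless} for both tests.

Now let the $F_k$ be fixed, non-degenerate and in the domain of attraction of the normal law. There are constants $b_{k,n}$ such that the three limits in \eqref{eq:raikov} hold within group $k$ for the variables $(X_{k,i}-\mu_k)/b_{k,n}$; see \cite{gine}. Define $s^2=\sum_kc_k^2b_{k,n}^2/n_k^2$. Passing to subsequences on which the weights $c_kb_{k,n}/(n_ks)$ converge shows that \eqref{eq:raikov} holds with this $s$. The same argument then proves the last assertion of the theorem.

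\medskip\noindent\textbf{2. (b) implies (c).} This is immediate.

\medskip\noindent\textbf{3. (c) implies that no group vanishes.}
Here we do not assume $\min_kn_k\ge wn$. Suppose that $m=\min_kn_k=o(n)$ along a subsequence. Along a further subsequence each $n_k/m$ converges in $[1,\infty]$. Let $L$ be the set of groups with infinite limit. It has one or two elements, so $c_L=\sum_{k\in L}c_k\ne0$. Put $m'=\min_{k\in L}n_k$ and $\pi=(mm')^{-1/2}$. Then $\pi m\to0$ and $\pi m'\to\infty$.

Let $F_0$ put mass $\pi$ at $-\operatorname{sign}(c_L)$ and the remaining mass at $0$. Let $G_k=F_0$ for $k\in L$, and let $G_k$ be the point mass at $0$ otherwise. Then $\theta(G)=-|c_L|\pi$, and $s(G)^2$ is of exact order $\pi/m'$. Thus $m's(G)\to\infty$, and we have a Lindeberg sequence with $d=-\infty$. A lossless test rejects with probability tending to $1$. But the law of the data is within total variation distance $\pi\sum_{k\notin L}n_k\to0$ of their law under $(F_0,F_0,F_0)\in\M$. This contradicts (c).

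\medskip\noindent\textbf{4. (c) implies stability.}
By Step 3 we may again assume $\min_kn_k\ge wn$. Suppose that $\M$ is not stable. Then there are $\eta>0$, $\delta_j\to0$, $F^j\in\M$ and triples $G^j$ with
\[
\|F^j-G^j\|\le\delta_j,\qquad\frac{r(G^j)\sqrt{\delta_j}}{\sigma(G^j)}\to0,\qquad\theta(G^j)\le-\eta\,\sigma(G^j)\sqrt{\delta_j}.
\]
Fix $x>0$ and consider $G^j$ at the total sample size $n=\lfloor x/\delta_j\rfloor$, along a subsequence on which these sizes increase strictly. Then $s(G^j)$ is of exact order $\sigma(G^j)/\sqrt n$. Hence $r(G^j)/(ns(G^j))\to0$, so the $G^j$ form a Lindeberg sequence. Along a further subsequence, $\theta(G^j)/s(G^j)\to d\le-\eta\sqrt x/C$.

The laws of the data under $F^j$ and $G^j$ differ by at most $n\delta_j\le x$ in total variation. Statement (c) therefore gives
\[
\Phi(z_\alpha+\eta\sqrt x/C)\le\alpha+x .
\]
This is false for small $x$, because $C$ does not depend on $x$. \qed

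\section{Proofs for Section 4}

\begin{proof}[Proof of Proposition~\ref{prop:MJ}]
Since $\omega\le1$, we may assume $Ju\le1$. Let $F\in\M_J$, $G$ and $\delta$ satisfy \eqref{eq:adm}. Then $3J\delta\le3Ju^2/4<1$. On an extension of the probability space in \eqref{eq:coupling}, maximal coupling gives variables $Y'_{k,j}\sim G_k$ with $\Prob(Y'_{k,j}\ne Y_{k,j})\le\delta$.

Let $W$ be the left-hand side of \eqref{eq:coupling} computed from the $Y'_{k,j}$. It has mean $\theta(G)$, takes its values in an interval of length $\|c\|_1r(G)$, and satisfies $\Prob(W<0)\le3J\delta<1$. The interval must therefore contain a non-negative point, so that $W\ge-\|c\|_1r(G)$. It follows that
\[
\theta(G)^-\le3J\delta\|c\|_1r(G)\le3\|c\|_1Ju\,\sigma(G)\sqrt\delta .
\]
This is the bound on $\omega$. The second assertion is Theorem~\ref{thm:level} with $h(u)=3\|c\|_1Ju$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
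Fix $a>0$. Add independent errors to the constants $1-\Delta$, $0$ and $1$ in the groups E, R and P. Each error is uniform on $[1,2]$ with probability $a/n$, and zero otherwise. The number of non-zero errors converges in law to a Poisson variable $L$ with mean $a$.

Condition on this number being $l\ge1$, and let $n\to\infty$. The groups of the non-zero errors become independent and uniform. Hence $T$ converges in law to
\[
T_l=\sum_{j\le l}\zeta_j\Big/\Big(\sum_{j\le l}\zeta_j^2\Big)^{1/2},
\]
where the $\zeta_j$ are independent copies of the product of a uniformly chosen $c_k$ and an independent uniform variable $Y$ on $[1,2]$. Also $\hat\lambda\le3/\sqrt l$ for large $n$. The data are bounded and their pooled sum of squares is of order $n$. So $\ell\to0$ in \eqref{eq:perm}, and $\pp-\Phi(T)\to0$. The lower limit of the conditional rejection probability is thus at least
\[
\pi_l=\Prob\big(\Phi(T_l)<\alpha-g_l\big),\qquad g_l=\sup_{0<u\le3/\sqrt l}g(u)=o(l^{-1/2}).
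\]

The variable $\zeta_1$ is bounded and centred, and it has a density. Its skewness $\kappa_3$ is positive, because $\E\zeta_1^3=\Delta(1-\Delta)\E Y^3$. For a centred non-singular law with finite third moment, Hall \cite{hall} showed that Student's statistic from $l$ observations has distribution function
\[
\Phi(t)+\frac{\kappa_3}{6\sqrt l}(2t^2+1)\Phi'(t)+o(l^{-1/2}),
\]
uniformly in $t$. With divisor $l$ in the variance, Student's statistic equals $T_l(1-T_l^2/l)^{-1/2}$. The same expansion therefore holds for $T_l$, uniformly on bounded intervals. Hence there are $\eta>0$ and $l_0$, not depending on $a$, such that $\pi_l\ge\alpha+\eta/\sqrt l$ for $l\ge l_0$. By Fatou's lemma, the lower limit of the rejection probability is at least
\[
\alpha-\Prob(L<l_0)+\eta\,\E\big[L^{-1/2}\mathbf 1\{L\ge l_0\}\big].
\]
As $a\to\infty$, the second term is exponentially small and the third is of order $a^{-1/2}$. A sufficiently large $a$ proves the claim.
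\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scale}]
(i) If $\sum_kc_kb_k=0$, using the same error in all three $Y_{k,1}$ shows that the model lies in $\M_1$. Otherwise we argue as Bahadur and Savage \cite{bahadur} did. Fix a triple $G$ of the given form, with a bounded non-degenerate error of mean zero, but with $\theta(G)<0$. With probability $\delta$, replace the error by the constant $-\theta(G)/(\delta\sum_kc_kb_k)$. The resulting triple $F$ has $\theta(F)=0$ and $\|F-G\|\le\delta$. Recentring the error shows that $F$ belongs to the model. Letting $\delta\to0$ gives $\omega(u)=1$ for all $u>0$.

(ii) Let $F$, $G$ and $\delta$ satisfy \eqref{eq:adm}, with $u$ so small that $\delta\le1/(100K)$. Fix a group $k$. Couple $X\sim F_k$ and $X'\sim G_k$ so that the event $S=\{X=X'\}$ has probability at least $1-\delta$, and put $m=\E[X\mid S]$. Let $\mu_k$ and $\sigma_k^2$ be the mean and variance of $F_k$. H\"older's inequality and the boundedness of $X'$ give
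\[
|m-\mu_k|\le2K^{1/4}\delta^{3/4}\sigma_k,\qquad|m-\E X'|\le\delta\,r(G).
\]
Moreover,
\[
\operatorname{Var}X'\ge\E[(X-m)^2\mathbf 1_S]\ge\sigma_k^2(1-\sqrt{K\delta})-(m-\mu_k)^2\ge\sigma_k^2/4 .
\]
Since $\theta(F)\ge0$, it follows that $\theta(G)^-\le\|c\|_1\{4K^{1/4}\delta^{3/4}\sigma(G)+\delta\,r(G)\}$. Hence $\omega(u)\le\|c\|_1(4K^{1/4}\sqrt u+u)$ for small $u$.
\end{proof}

\end{document}
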